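# THE LAW OF THE ITERATED LOGARITHM FOR WEIGHTED EMPIRICAL PROCESSES IN THE NON-I.I.D. CASE: EXACT WORST-CASE CONSTANTS

Claude

*Autonomous unpublished manuscript*

We determine how large the empirical process can be, almost surely and over all independent sequences, when it is weighted by a function of its own mean. On the line, a non-increasing weight $w$ gives a bounded law of the iterated logarithm for every independent sequence if and only if $w^4/(\log\log w)^2$ is integrable where $w$ is large. In the i.i.d. case the power is two. For every separable Vapnik–Chervonenkis class, the worst-case constant for sets of small mean measure is identified with a combinatorial exponent. For orthants and half-spaces in $\mathbb R^d$ it is $\lceil d/2\rceil$, against $\lfloor d/2\rfloor$ for i.i.d. sequences.

*Key words and phrases.* Weighted empirical process, law of the iterated logarithm, non-identically distributed observations, shallow cell complexity.

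## 0. Introduction

At a fixed sample size, the main inequalities for the empirical distribution function survive, up to constants, when the observations are independent but not identically distributed. See Bretagnolle [4], van Zuijlen [23] and Marcus and Zinn [16]. The last paper also obtains bounded laws of the iterated logarithm for a weight $\psi(t)$ fixed in advance.

The classical strong laws, such as that of James [11], use instead a function of the tail probability as the weight. For non-identically distributed observations this probability changes with $n$. We find the exact worst-case form of such laws. The i.i.d. case turns out not to be extremal, and its distance from the worst case depends on the combinatorics of the index class.

Throughout, $\{X_k\}$ is a sequence of independent random variables with arbitrary distributions. We write
$$N_n(C)=\sum_{k=1}^n I_{[X_k\in C]},\qquad \mu_n(C)=\sum_{k=1}^nP(X_k\in C),\qquad \nu_n=N_n-\mu_n .$$
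Let $Lx=\max(1,\log x)$, $L_2x=L(Lx)$ and $a_n=(2nL_2n)^{1/2}$. The letter $K$ denotes constants which may change from line to line.

First let the $X_k$ be real and put $u_n(t)=\mu_n([t,\infty))/n$. For a non-increasing $w:(0,1]\to(0,\infty)$ define
$$T_n=\sup_{t:\,u_n(t)>0}w(u_n(t))\,|\nu_n([t,\infty))|,\qquad \sigma=\sup_{0<u<1}w(u)\sqrt{u(1-u)} .$$
Let $W(y)$ be the Lebesgue measure of $\{u:w(u)>y\}$.

**THEOREM 0.1.** *Let $b_n>0$, with $b_n/a_n$ non-decreasing and $b_n/n$ non-increasing for large $n$. Put $\beta=\lim a_n/b_n$ and*
$$\lambda^*=\inf\Big\{\lambda>0:\ \sum_n nW(\lambda b_n)<\infty\Big\},$$
*with $\inf\emptyset=\infty$ and $0\cdot\infty=0$. Then every independent real sequence satisfies*
$$\limsup_{n\to\infty}T_n/b_n\le\max(\beta\sigma,\lambda^*)\quad\text{a.s.},\tag{0.1}$$
*and for some independent sequence equality holds a.s. In particular:*

(i) *$T_n=O(a_n)$ a.s. for every independent sequence if and only if*
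$$\int_0^1\frac{w^4(u)}{(L_2w(u))^2}\,du<\infty,\tag{0.2}$$
*and then $\limsup T_n/a_n\le\sigma$ a.s.*

(ii) *For $1\le p<2$, $T_n=o(n^{1/p})$ a.s. for every independent sequence if and only if $\int_0^1w^{2p}<\infty$.*

For i.i.d. uniform variables, under regularity conditions on $w$, the corresponding criteria are $\int w^2(u)/L_2(1/u)\,du<\infty$ (James [11]) and $\int w^p<\infty$ (Lai [14] for $p=1$, Mason [17]). Thus the order of the required moment doubles.

Now let the $X_k$ take values in any measurable space $E$, and let $\mathcal C$ be a class of measurable sets. To treat the Gaussian and Poisson ranges together, we measure deviations by the log likelihood ratio of Berk and Jones [3]. With $H(c,\mu)=c\log(c/\mu)-c+\mu$, put
$$R_n(C)=H(N_n(C),\mu_n(C))+H(n-N_n(C),\,n-\mu_n(C)).$$
When $\mu_n\le n/2$ and $\nu_n/\mu_n\to0$,
$$R_n=(1+o(1))\,\frac{\nu_n^2}{2\mu_n(1-\mu_n/n)} .\tag{0.3}$$
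Given numbers $m_n\ge1$, let
$$B_n=\sup\{R_n(C):\ C\in\mathcal C,\ m_n\le\mu_n(C)\le n/2\},\qquad \sup\emptyset=0 .$$
We shall usually assume that
$$m_n\text{ and }n/m_n\text{ are non-decreasing},\qquad \log(n/m_n)/L_2n\to\infty .\tag{0.4}$$
This allows $m_n=1$, $m_n=Ln$, and $m_n=n^{\alpha}$ with $0<\alpha<1$.

**THEOREM 0.2.** *Let $\mathcal C$ be the class of orthants $\{x\ge t\}$, or the class of closed half-spaces, in $\mathbb R^d$. Assume (0.4). The smallest constant that a.s. bounds*
$$\limsup_{n\to\infty}B_n/\log(n/m_n)$$
*is $\lfloor d/2\rfloor$ over all i.i.d. sequences and $\lceil d/2\rceil$ over all independent sequences. Both values are attained.*

So in this range, dropping identical distribution leaves the worst-case constant unchanged exactly when $d$ is even.

Both theorems come from a result for general classes. A *trace* of $\mathcal C$ on $x_1,\dots,x_s\in E$ is a set $\{i\le s:x_i\in C\}$ with $C\in\mathcal C$. An *initial trace* is a set $\{i\le m:x_i\in C\}$ with $C\in\mathcal C$ and $0\le m\le s$. Let $\varphi(s,k)$ be the maximum, over all $x_1,\dots,x_s$, of the number of traces with at most $k$ elements. Define $\varphi^*(s,k)$ in the same way for initial traces, and set
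$$g(\mathcal C)=\sup_k\limsup_{s\to\infty}\frac{L\varphi(s,k)}{\log s},\qquad \gamma(\mathcal C)=\sup_k\limsup_{s\to\infty}\frac{L\varphi^*(s,k)}{\log s}.$$
We call $\mathcal C$ *separable* if it has a countable subclass such that every member of $\mathcal C$ is the pointwise limit of a sequence from that subclass. The classes in Theorem 0.2 are separable.

**THEOREM 0.3.** *Let $\mathcal C$ be a separable Vapnik–Chervonenkis (VC) class and let $\gamma=\gamma(\mathcal C)$.*

(i) *For every independent sequence and every $\varepsilon>0$, almost surely for all large $n$,*
$$R_n(C)\le(\gamma+\varepsilon)\log\frac n{\mu_n(C)}+(1+\varepsilon)L_2n\tag{0.5}$$
*for all $C\in\mathcal C$ with $1\le\mu_n(C)\le n/2$. For an i.i.d. sequence, $\gamma$ may be replaced by $g(\mathcal C)$.*

(ii) *Under (0.4) there is an independent sequence for which*
$$\limsup_{n\to\infty}B_n/\log(n/m_n)=\gamma\quad\text{a.s.}$$

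The closest earlier work on Theorem 0.3 concerns a fixed i.i.d. law. Stute [21] found the exact constant for intervals. Alexander [1] and Giné and Koltchinskii [9] treated VC classes through a capacity function of the law. For half-lines and i.i.d. observations, the appropriate correction at level $u$ is of order $L_2(1/u)$, not $\log(1/u)$; see Dümbgen and Wellner [7].

The function $\varphi$ is essentially the shallow cell complexity of computational geometry. Kupavskii and Zhivotovskiy [13] related it to Alexander's capacity. I am not aware of earlier work containing (0.2) or identifying $\gamma$ as an almost sure constant.

Section 1 contains the upper bounds, the main one being Lemma 1.3. Section 2 constructs the extremal sequences. The three theorems are proved in Section 3. Section 4 gives applications, including a criterion for an individual sequence. Section 5 treats the almost sure form of Daniels' theorem.

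## 1. Some inequalities for the probability distribution of $R_n$

We use two facts about a family $V\subset\{0,1\}^s$ of VC dimension at most $v$; both are in Haussler [10].

* $|V|\le(s+1)^v$ (Sauer's lemma).
* At most $v|V|$ pairs of elements of $V$ differ in exactly one coordinate.

The first lemma is a variant of the shallow packing lemma [8], [18]. A subsampling step in the manner of Clarkson and Shor [5] makes the dependence on $\delta$ polynomial.

**LEMMA 1.1.** *Let $\mathcal A$ have VC dimension at most $v$, where $v\ge1$, and let $\varepsilon>0$. There is a constant $K$ with the following property. For every probability measure $Q$ and all $0<\delta,u\le1$, the family $\{A\in\mathcal A:Q(A)\le u\}$ can be split into at most*
$$K\delta^{-3v}u^{-g(\mathcal A)-\varepsilon}$$
*parts, within each of which $Q(A\triangle B)\le\delta u$.*

**PROOF.** It suffices to prove this bound for the size $p$ of any finite subfamily whose members are at mutual distance at least $\delta u$. One then takes a maximal such subfamily for $\delta/2$.

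Let $f(s)$ be the expected number of traces of the subfamily on $s$ independent points with law $Q$. Put $\theta=\delta/L(2p)$ and $s_1=\lceil1/(\theta u)\rceil\le2/(\theta u)$. On $s_1$ points, a given member shares its trace with another with probability at most $pe^{-\delta us_1}\le1/2$. Hence $f(s_1)\ge p/2$.

Deleting the $i$th point reduces the number of traces by the number of pairs of traces that differ only at $i$. By exchangeability, $f(s-1)\ge(1-v/s)f(s)$. Thus $f(s)/\binom sv$ is non-increasing for $s\ge v$, and
$$f(s)\ge\frac p2\Big(\frac{\theta su}{2v}\Big)^v,\qquad v\le s\le s_1 .\tag{1.1}$$
Counting small and large traces separately gives
$$f(s)\le\varphi(s,2v)+p(su)^{2v}.\tag{1.2}$$

Take $s=\lfloor\theta/(8vu)\rfloor$, and suppose first that $s\ge v$. The last term of (1.2) is then at most half the right side of (1.1), and $su\ge\theta/(16v)$. So $p\le4(32v^2/\theta^2)^v\varphi(s,2v)$. If $s<v$, then $s_1\le16v^2/\theta^2$, and $p\le2(s_1+1)^v$ by Sauer's lemma.

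Since $s\le1/u$, in both cases
$$p\le K(L(2p))^{2v}\,\delta^{-2v}u^{-g(\mathcal A)-\varepsilon/2}.$$
The lemma follows because $(L(2p))^{2v}=O(p^\eta)$ for every $\eta>0$. ∎

The next lemma uses double sampling with a large second sample, as in [12].

**LEMMA 1.2.** *Let $\mathcal D$ be a separable VC class and let $0<\eta<1$. There is an integer $J$ such that the following holds for all large $q$. If $Z_1,\dots,Z_q$ are independent and $\mu$ is the sum of their laws, then with probability at least $1-1/q$ every $D\in\mathcal D$ with $\mu(D)<q^{-\eta}$ contains fewer than $J$ of the $Z_k$.*

**PROOF.** By separability we may take $\mathcal D$ countable. Let $v$ be its VC dimension and let $m=\lceil q^\eta\rceil$. Form an array of independent variables whose $k$th row consists of $m$ copies of $Z_k$. Realize $Z_k$ by selecting one entry of that row uniformly at random, independently for each row.

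Suppose that some $D$ violates the conclusion, and take the first such $D$. Given the $Z_k$, the expected number of unselected entries in $D$ is less than one. So with conditional probability at least $1/2$ there is at most one.

Now condition on the array instead. There are at most $(qm+1)^v$ traces on it. For a trace of size $l\ge J$, the probability that at most one of its entries is unselected is at most $lm^{-(l-1)}\le(2/m)^{J-1}$.

The probability of a violation is therefore at most $2(qm+1)^v(2/m)^{J-1}$. For a suitable $J$ and all large $q$, this is less than $1/q$. ∎

**LEMMA 1.3.** *Let $\mathcal C$ be a separable VC class and let $0<\varepsilon<1/2$. For all large $q$, outside an event of probability at most $K(\log q)^{-1-\varepsilon}$,*
$$R_n(C)\le(1+c\varepsilon)\Big\{(\gamma+\varepsilon)\log\frac q{\mu_n(C)}+L_2q\Big\}\tag{1.3}$$
*whenever $(1-\varepsilon)q\le n\le q$ and $1\le\mu_n(C)\le n/2$. Here $c$ is an absolute constant and $K=K(\mathcal C,\varepsilon)$. In the i.i.d. case $\gamma$ may be replaced by $g(\mathcal C)$.*

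**PROOF.** Put $Z_k=(k,X_k)$ for $k\le q$. Let $N$ be the counting measure of these points, $\mu=EN$ and $\nu=N-\mu$. For $A=[1,n]\times C$ we have $N(A)=N_n(C)$ and $\mu(A)=\mu_n(C)$.

The sets of this form constitute a separable class $\mathcal C^*$ in $\mathbb N\times E$. When points are listed in order of their first coordinates, the traces of $\mathcal C^*$ are initial traces of $\mathcal C$. Hence $\mathcal C^*$ is a VC class and $g(\mathcal C^*)\le\gamma$.

Lemma 1.1 with $Q=\mu/q$ now gives the following, for $0<M\le q/2$ and $0<\delta\le1$. The sets $[1,n]\times C$ with $q/2\le n\le q$ and $\mu$-measure at most $M$ split into at most
$$K_0\delta^{-K_0}(q/M)^{\gamma+\varepsilon/2}\tag{1.4}$$
parts of $\mu$-diameter at most $\delta M$, where $K_0\ge1$.

If the $X_k$ have a common law $Q$, then (1.4) holds with $g(\mathcal C)$ in place of $\gamma$. Indeed, $Q(C)\le2M/q$ for the sets concerned. Split these $C$ into parts of $Q$-diameter at most $\delta M/(2q)$ by Lemma 1.1, and split the times into intervals of length $\delta q/4$. The rest of the proof uses $\gamma$ only through (1.4).

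*Case 1: $\mu(A)\ge(\log q)^5$.* Fix $M=2^{-i}q\ge(\log q)^5$ with $i\ge1$. Consider the sets $A$ in question with $M/2<\mu(A)\le M$, and put
$$\ell=(\gamma+\varepsilon)\log(q/M)+(1+\varepsilon)L_2q .$$
Using (1.4) with $\delta=2^{-j}$, choose representatives $\pi_jA$ in this family with $\mu(A\triangle\pi_jA)\le2^{-j}M$. We use $j_0\le j\le j_1=\lceil2\log_2q\rceil$, where the constant $j_0$ is chosen below.

We need Bernstein's inequality in the following form. A sum of independent centered variables bounded by 2, with variance at most $V$, exceeds $\sqrt{2Vx}+2x$ in absolute value with probability at most $2e^{-x}$.

Apply it with $x=\ell$ to every $\nu(B)$ with $B=\pi_{j_0}A$. The variance is at most $\mu(B)(1-\mu(B)/q)$. Apply it with $x_j=2\ell+2K_0j$ to every difference $\nu(\pi_jA)-\nu(\pi_{j-1}A)$. Here the variance is at most $3\cdot2^{-j}M$. By (1.4), the total probability of failure is at most
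$$K(q/M)^{-\varepsilon/2}(\log q)^{-1-\varepsilon},$$
and these bounds sum over $i$ to at most $K(\log q)^{-1-\varepsilon}$.

Lemma 1.2, applied with $\eta=1/2$ to the symmetric differences of members of $\mathcal C^*$, gives $|\nu(A)-\nu(\pi_{j_1}A)|\le J+1$ for all $A$, outside an event of probability $1/q$.

Choose $j_0$, depending only on $K_0$ and $\varepsilon$, so that $2^{-j_0}\le\varepsilon$ and
$$\sum_{j>j_0}(6\cdot2^{-j}Mx_j)^{1/2}\le\varepsilon\sqrt{M\ell}.$$
The linear terms in the Bernstein bounds add up to $O((\log q)^2)=o(\sqrt M)$. Since $\mu(A)(1-\mu(A)/q)\ge M/4$, we obtain
$$|\nu(A)|\le(1+O(\varepsilon))\{2\mu(A)(1-\mu(A)/q)\,\ell\}^{1/2},$$
with an absolute implied constant. In particular $\nu(A)/\mu(A)\to0$ uniformly. Also $1-\mu(A)/q\le(1+\varepsilon)(1-\mu(A)/n)$. So (0.3) gives (1.3).

*Case 2: $1\le\mu(A)<(\log q)^5$.* Use (1.4) with $M=(\log q)^5$ and $\delta=q^{-2\eta}$. If $\eta>0$ is small and $q$ is large, we get at most $q^{\gamma+3\varepsilon/4}$ representatives $\pi A$ in this family, with $\mu(A\triangle\pi A)<q^{-\eta}$.

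The Poisson form of Chernoff's inequality gives $P(H(N(B),\mu(B))>x)\le2e^{-x}$. Hence, outside an event of probability $2q^{-\varepsilon/4}$, every representative $B$ satisfies
$$H(N(B),\mu(B))\le(\gamma+\varepsilon)\log q .$$
In particular $N(B)\le K(\log q)^5$.

By Lemma 1.2, outside a further event of probability $1/q$, passing from $\pi A$ to $A$ changes $N$ by a bounded integer. It changes $\mu$ by at most $q^{-\eta}$. In the present range this changes $H$ by $O(L_2q)$. Finally, the second term in $R_n$ is $O(\nu(A)^2/q)=o(1)$. Since $\log(q/\mu(A))\sim\log q$, we again have (1.3). ∎

## 2. Lower bounds for arbitrary VC classes

Write $h(\rho)=H(\rho,1)$. For $\rho>1$ the ratio $h(\rho)/(\rho-1)^2$ is decreasing, and it lies between $1/(2\rho)$ and $1/2$. Since $h$ grows faster than linearly,
$$M\ge1,\quad Mh(\rho)\le x,\quad x\to\infty\qquad\text{imply}\qquad\rho=o(x).\tag{2.1}$$
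We first record a standard binomial estimate in the form we need.

**LEMMA 2.1.** *Let $Y$ be binomial with parameters $G,p$ and mean $M=Gp$, and let $\rho>1$. Suppose the parameters vary so that $M$ stays away from zero, $\rho p\to0$ and $Mh(\rho)\to\infty$. Then*
$$P(Y\ge\rho M)\ge\exp\{-(1+o(1))Mh(\rho)\}.$$

**PROOF.** We have $M(\rho-1)^2/\rho\to\infty$. Along subsequences with $\rho$ bounded, this follows from $Mh(\rho)\to\infty$. Along those with $\rho\to\infty$, it follows from the lower bound on $M$.

Fix $\eta>0$, put $\rho'=1+(1+\eta)(\rho-1)$, and let $Q$ be the binomial law with parameters $G,\rho'p$. By Chebyshev's inequality, $Q(Y\ge\rho M)\to1$. The relative entropy of $Q$ with respect to the law of $Y$ is
$$\kappa=Mh(\rho')+O(pM(\rho'-1)^2)\le(1+o(1))(1+\eta)^2Mh(\rho).$$
Now use the entropy inequality $Q(F)\log(1/P(F))\le\kappa+\log2$ with $F=\{Y\ge\rho M\}$, and let $\eta\to0$. ∎

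Initial traces can overlap heavily, so their counts are far from independent. The next lemma extracts a subfamily with a usable structure.

**LEMMA 2.2.** *Let $\mathcal T$ be a family of more than $k+1$ subsets of $\{1,\dots,s\}$, each of size at most $k$. There exist $1\le l\le k$, a partition $V_1,\dots,V_l$ of $\{1,\dots,s\}$, positive integers $r_1,\dots,r_l$ and a rooted tree of depth $l$ such that:*

(a) *each vertex at depth $j-1$ has $r_j$ children, labelled by distinct elements of $V_j$;*

(b) *the labels along each path from the root to a leaf form a member of $\mathcal T$;*

(c) *$r_1\cdots r_l\ge c_k|\mathcal T|/(Ls)^k$, where $c_k>0$ depends only on $k$.*

**PROOF.** Keep the sets of the most frequent size $l$. Colour $1,\dots,s$ independently and uniformly with $l$ colours. For some colouring, a proportion at least $l!/l^l$ of these sets contain every colour. Let $V_j$ be the colour classes, and regard those sets as words in $V_1\times\dots\times V_l$. Their prefixes form a tree.

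Classify the vertices at depth $l-1$ by the interval $[2^a,2^{a+1})$ that contains their number of children. Keep the class that carries the most leaves, and retain $r_l=2^a$ children of each of its vertices. The number of leaves falls by a factor of at most $2(1+\log_2s)$. Repeat the operation on the surviving words of length $l-1$, and continue up to the root. ∎

**THEOREM 2.3.** *Let $\mathcal C$ be a VC class with $\gamma>0$. Suppose that $m_n\ge1$ is non-decreasing and $n/m_n\uparrow\infty$. Then some independent sequence satisfies*
$$\limsup_{n\to\infty}B_n/\log(n/m_n)\ge\gamma\quad\text{a.s.}$$

**PROOF.** Let $0<\gamma'<\gamma$ and $0<\varepsilon<1/2$, and suppose that the laws of $X_1,\dots,X_{n_0}$ have been chosen. We prescribe finitely many further laws so that, with probability at least $1-\varepsilon$,
$$B_n\ge(1-2\varepsilon)\gamma'\log(n/m_n)\quad\text{for one of the new indices }n.\tag{2.2}$$
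Repeating the construction with $\gamma'\uparrow\gamma$ and summable values of $\varepsilon$ then proves the theorem.

*The sets.* Fix $\gamma''\in(\gamma',\gamma)$. For some $k$ and arbitrarily large $s$, there are points $x_1,\dots,x_s$ with at least $s^{\gamma''}$ initial traces of size at most $k$. All limits below are taken along these $s$. Write each such trace as
$$I=\{i\le m(I):x_i\in C_I\}.$$

Discard the at most $2^k$ traces with $m(I)\le k$. Each remaining $C_I$ omits one of $x_1,\dots,x_{k+1}$. So a proportion at least $1/(k+1)$ of them omit the same point $z$. Apply Lemma 2.2 to the corresponding traces.

Put $\eta=(\gamma''-\gamma')/(2k)$, and call a level $j$ *active* if $r_j\ge s^\eta$. For large $s$,
$$x:=\sum_{j\text{ active}}\log r_j\in[\gamma'\log s,\ k\log s].$$

*The laws.* Let $n^*$ be the first integer with $n^*/m_{n^*}\ge s(\log s)^2$. Since $m_n$ is non-decreasing, $n^*/m_{n^*}\le2s(\log s)^2$. Put
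$$M=m_{n^*},\qquad G=\lceil M\log s\rceil .$$
Let $M_j=M\log r_j/x$ at active levels and $M_j=0$ at the others. Then $\sum M_j=M$, and $M_j\ge\eta/k$ at active levels.

Append $s$ consecutive groups of $G$ variables. For $i\in V_j$, each variable of the $i$th group equals $x_i$ if an independent trial with success probability $M_j/G$ succeeds, and equals $z$ otherwise. Let $Y_i$ be the number of successes in the group. For large $s$ we have $n_0+sG\le n^*$.

*A large deviation.* Define $\rho>1$ by $Mh(\rho)=(1-\varepsilon)x$. By (2.1), $\rho=o(\log s)$. At an active level, $M_jh(\rho)=(1-\varepsilon)\log r_j$. So Lemma 2.1 gives, for large $s$,
$$P(Y_i\ge\rho M_j)\ge r_j^{-1+\varepsilon/2},\qquad i\in V_j .$$

Descend the tree from the root. At level $j$, move to the first child whose label $i$ satisfies $Y_i\ge\rho M_j$; at an inactive level every child qualifies. The $V_j$ are disjoint, so the variables inspected at level $j$ are independent of the earlier choices. The descent therefore reaches a leaf with probability at least $1-k\exp(-s^{\eta\varepsilon/2})$.

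Let $I$ be the trace so obtained, and put $n=n_0+m(I)G$. Up to time $n$, the only new groups that can contribute to $C_I$ are those indexed by $I$. Hence
$$m_n\le M\le\mu_n(C_I)\le M+n_0\le n/2,\qquad N_n(C_I)\ge\rho M .$$
Also $M^2(\rho-1)^2\ge2Mh(\rho)\to\infty$, so $\rho M\ge M+n_0$ for large $s$. On $\{c\ge\mu\}$, the function $H(c,\mu)$ increases in $c$ and decreases in $\mu$. Consequently
$$B_n\ge H(\rho M,M+n_0)\ge Mh(\rho)-\rho n_0\ge(1-\varepsilon-o(1))\gamma'\log s .$$
Since $\log(n/m_n)\le\log(n^*/m_{n^*})=(1+o(1))\log s$, this proves (2.2). ∎

**REMARK 2.4.** Each level receives mass in proportion to its entropy $\log r_j$. This is the critical allocation in Derrida's generalized random energy model [6]. It explains why a level-by-level choice matches the union bound of Section 1.

## 3. Proofs of Theorems 0.1, 0.2 and 0.3

**PROOF OF THEOREM 0.3.** Apply Lemma 1.3 along $q=\lfloor(1+\varepsilon/2)^r\rfloor$, $r=1,2,\dots$. The intervals $[(1-\varepsilon)q,q]$ cover all large integers, and the exceptional probabilities are summable. Since $\varepsilon$ is arbitrary, the Borel–Cantelli lemma gives (i).

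Under (0.4), part (i) gives $\limsup B_n/\log(n/m_n)\le\gamma$ a.s. The reverse inequality in (ii) is Theorem 2.3 when $\gamma>0$, and is trivial when $\gamma=0$. ∎

**PROOF OF THEOREM 0.2.** We first show that both classes have $g=\lfloor d/2\rfloor$ and $\gamma=\lceil d/2\rceil$.

Clarkson and Shor [5] proved that, for fixed $k$ and $d$, half-spaces cut $O(s^{\lfloor d/2\rfloor})$ subsets of size at most $k$ from $s$ points of $\mathbb R^d$. General position is no restriction, since every trace is given by a strict separation and survives a small perturbation. Thus $g\le\lfloor d/2\rfloor$ for half-spaces.

Given $x_1,\dots,x_s$, represent each half-space trace as $\{i:f(x_i)<0\}$, with $f$ affine and non-zero at all the $x_i$. For $\Lambda$ large enough,
$$\{i\le m:f(x_i)<0\}=\{i\le s:f(x_i)+\Lambda^{i-m-1/2}\le0\}$$
for all $m$ and all of the finitely many $f$. Initial traces are thus half-space traces on the points $(x_i,\Lambda^i)\in\mathbb R^{d+1}$. Therefore $\gamma\le\lfloor(d+1)/2\rfloor=\lceil d/2\rceil$.

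Orthants reduce to half-spaces as in [19]. Replace the $j$th coordinate of each point by $(d+1)^{e_j}$, where $e_j$ is its rank among the distinct $j$th coordinates in decreasing order. An orthant trace is described by conditions $e_j\le t_j$, $j\le d$, with integers $t_j$. These hold exactly when $\sum_j(d+1)^{e_j-t_j}\le d$. So both exponents for orthants are at most those for half-spaces.

For the lower bounds put $r=\lfloor d/2\rfloor$. For $j\le r$, let $S_j$ be the segment on which $x_{2j-1}=y$ and $x_{2j}=1-y$, with $0<y<1$, and all other coordinates equal 1. An orthant with vertex $t\in[0,1]^d$ meets $S_j$ in $\{t_{2j-1}\le y\le1-t_{2j}\}$. It can therefore select an arbitrary interval from each segment. Placing $s$ points on each segment gives $s^r$ traces of size $r$, so $g\ge r$.

If $d$ is odd, list after these the points $(1,\dots,1,z_i)$, where $0<z_1<\dots<z_s<1$. Taking $t_d=z_i$ and stopping the list at the $i$th of them selects that point alone from this last group. This gives $s^{r+1}$ initial traces of size $r+1$, so $\gamma\ge r+1$.

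By Theorem 0.3, it remains to attain the value $r$ with an i.i.d. sequence when $r\ge1$. For orthants, use the uniform law on $\bigcup S_j$. For half-spaces, use the law of $(\cos j\Theta,\sin j\Theta)_{j\le r}$ with $\Theta$ uniform on the circle, and divide the circle into $r$ equal arcs $S_j$. A union of $r$ non-overlapping arcs with centers $\theta_j$ and half-lengths $\delta_j$ is
$$\Big\{\theta:\prod_j(\cos\delta_j-\cos(\theta-\theta_j))\le0\Big\},$$
and so is cut out by a half-space.

In either case, each $S_j$ contains $s=\lfloor n/m_n\rfloor$ non-overlapping intervals of probability $m_n/(rn)$. Define $\rho>1$ by $m_nh(\rho)=(1-\varepsilon)r\log s$. By (2.1) and Lemma 2.1, each interval receives at least $\rho m_n/r$ observations with probability at least $s^{-1+\varepsilon/2}$, for large $n$.

Multinomial counts satisfy $P(Y_i\le y\text{ for all }i)\le\prod_iP(Y_i\le y)$ (Mallows [15]). So with probability tending to one, every $S_j$ contains such an interval. Their union shows that $B_n\ge(1-\varepsilon)r\log s$. This event occurs infinitely often a.s., and $\varepsilon$ is arbitrary. ∎

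For Theorem 0.1 we reduce the weighted process to the weights of single observations. Put
$$Y_n^*=\max_{k\le n}w(u_n(X_k)),$$
which is well defined since $u_n(X_k)>0$ a.s.

**LEMMA 3.1.** *Let $b_n$ be as in Theorem 0.1. Suppose that $w(j^{-1-\theta})=O(b_j)$ for some $0<\theta\le1$. Let $J$ be the least integer with $2\theta(J+1)/3>1$. Then*
$$\limsup T_n/b_n\le\max\big(\beta\sigma,\ J\limsup Y_n^*/b_n\big)\quad\text{a.s.}$$

**PROOF.** Write $u=u_n(t)$, $\nu=\nu_n([t,\infty))$ and $v=\min(u,1-u)$.

The union of the half-lines $[t,\infty)$ of $\mu_n$-measure less than $y$ has $\mu_n$-measure at most $y$. Hence
$$P(\text{one of these half-lines contains at least $j$ observations})\le y^j/j!.\tag{3.1}$$
The same holds for the half-lines $(-\infty,t)$.

Both classes of half-lines have $\gamma=1$. The bound $H(c,\mu)\le R$ implies $|c-\mu|\le\sqrt{2\mu R}+2R$. Use Theorem 0.3(i) when $v\ge1/n$, and (3.1) with $y=1$ and $j=\lceil\log n\rceil$ otherwise. Almost surely, for large $n$ and all $t$,
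$$|\nu|\le Ka_n\{vL(1/v)\}^{1/2}+K\log n .\tag{3.2}$$
Fix a small $\delta>0$ and consider four ranges of $u$.

*If $\delta\le u\le1-\delta$*, then (0.5) and (0.3) give $|\nu|\le(1+o(1))a_n\sqrt{u(1-u)}$ uniformly. This range contributes at most $\beta\sigma$ to the upper limit.

*If $u>1-\delta$*, the weight is bounded. By (3.2), the contribution tends to zero with $\delta$.

For $u<\delta$ put $j=\lceil u^{-1/(1+\theta)}\rceil$, so that $w(u)\le Kb_j$.

*If $n^{-1-2\theta/3}\le u<\delta$*, then $j\le n^{1-\eta}$ for some $\eta>0$ and all large $n$. Therefore $b_j\le b_na_j/a_n$, and (3.2) gives
$$w(u)|\nu|/b_n\le Ka_j\{uL(1/u)\}^{1/2}+Ka_j(\log n)/a_n .$$
The first term tends to zero with $u$. The second tends to zero uniformly as $n\to\infty$.

*If $0<u<n^{-1-2\theta/3}$*, then (3.1) and the choice of $J$ show that a.s., for large $n$, $N_n([t,\infty))\le J$ throughout the range. If this count is not zero, then $w(u)\le Y_n^*$. For the centering term, $b_j\le b_n\max(1,j/n)$ gives
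$$w(u)\,nu/b_n\le K\max(nu,ju)\to0$$
uniformly. This range contributes at most $J\limsup Y_n^*/b_n$.

Letting $\delta\to0$ completes the proof. ∎

**PROOF OF THEOREM 0.1.** For (0.1) we may assume $\lambda^*<\infty$. Let $\lambda>\lambda^*$ and $W_n=W(\lambda b_n)$. After changing finitely many $b_n$, we may take $W_n$ non-increasing.

Since $\sum nW_n<\infty$, we have $n^2W_n\to0$. So $w(n^{-2})\le\lambda b_n$ for large $n$, and Lemma 3.1 applies with $\theta=1$ and $J=1$.

Put $\alpha_k=\sup_{n\ge k}nW_n$. Then $\alpha_k\le2\sum_{j\ge k/2}W_j$, and so
$$\sum_k\alpha_k\le4\sum_jjW_j<\infty .$$
Let $G_k(t)=P(X_k\ge t)$. We have $P(G_k(X_k)\le y)\le y$ for every $y\ge0$. Almost surely, therefore, $G_k(X_k)>\alpha_k$ for all large $k$, and $G_k(X_k)>0$ for every $k$. Since $\alpha_n\downarrow0$, it follows that for large $n$ and all $k\le n$,
$$nu_n(X_k)\ge G_k(X_k)>\alpha_n\ge nW_n .$$
Thus $Y_n^*\le\lambda b_n$, which proves (0.1).

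For i.i.d. uniform variables, the ordinary law of the iterated logarithm at each fixed $t$ gives $\limsup T_n/b_n\ge\beta\sigma$ a.s.

Next let $X_k$ be uniform on $[k,k+1]$. The variables $U_n=n+1-X_n$ are i.i.d. uniform on $[0,1]$, and a.s.
$$N_n([X_n,\infty))=1,\qquad\mu_n([X_n,\infty))=U_n .\tag{3.3}$$
Hence $T_n\ge(1-U_n)w(U_n/n)$. If $0<\lambda<\lambda^*$ and $0<\delta<1$, then $\sum\min(\delta,nW(\lambda b_n))=\infty$. By the Borel–Cantelli lemma, a.s. $T_n>(1-\delta)\lambda b_n$ infinitely often. So $\limsup T_n/b_n\ge\lambda^*$ a.s., and one of our two sequences gives equality in (0.1).

Finally,
$$\sum_nnW(\lambda b_n)=\int_0^1\sum_{n:\ \lambda b_n<w(u)}n\;du .$$
For large $w$, the inner sum is of order $w^4/(L_2w)^2$ when $b_n=a_n$, and of order $w^{2p}$ when $b_n=n^{1/p}$. In these cases $\lambda^*$ is $0$ or $\infty$ according as the stated integral converges or diverges. This gives (i) and (ii). ∎

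**REMARK 3.2.** If $\mathcal C$ has VC dimension $v$, then
$$g\le\gamma\le\min(g+1,v).$$
Indeed, there are $s+1$ initial segments, and each trace yields at most $k+1$ initial traces of size at most $k$.

The exponents need not be integers. Let $E$ consist of the rational points and rational lines of the plane, and let $\mathcal C$ consist of the incident point–line pairs. The largest number of incidences among $s$ such objects is of order $s^{4/3}$, by the Szemerédi–Trotter theorem [22] and the usual grid example. So $g=\gamma=4/3$.

## 4. Applications of Theorem 0.3 and Lemma 3.1

We begin with the standardized empirical process.

**COROLLARY 4.1.** *Let $\mathcal C$ be a separable VC class. Assume (0.4) and $m_n/\log n\to\infty$. Then every independent sequence satisfies*
$$\limsup_{n\to\infty}\ \sup_{m_n\le\mu_n(C)\le n/2}\frac{|\nu_n(C)|}{\{2\mu_n(C)(1-\mu_n(C)/n)\log(n/m_n)\}^{1/2}}\le\sqrt{\gamma}\quad\text{a.s.},$$
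*and for some independent sequence equality holds a.s.*

**PROOF.** By (0.5), $R_n(C)=O(\log n)$ uniformly in this range. Hence $\nu_n(C)/\mu_n(C)\to0$ uniformly. Now apply (0.3) and Theorem 0.3. ∎

Condition (0.4) makes the first term of (0.5) dominant. For a general class we do not claim that (0.5) is sharp when its two terms are comparable. On the line it is sharp there too.

**THEOREM 4.2.** *Let $\mathcal C$ be the class of half-lines $[t,\infty)$. Suppose that $m_n\ge1$ is non-decreasing and $n/m_n\uparrow\infty$. The smallest constant that a.s. bounds*
$$\limsup_{n\to\infty}\frac{B_n}{\log(n/m_n)+L_2n}$$
*for every independent sequence is 1.*

**PROOF.** The upper bound follows from (0.5). For the lower bound fix $0<\varepsilon<1$. For $q=2^r$ put
$$M=m_q,\qquad x=\log(q/M)+L_2q,$$
and define $\rho>1$ by $Mh(\rho)=(1-\varepsilon)x$.

Then $y=q/(\rho M)\to\infty$. Indeed, $\rho\to1$ along those $q$ with $M\ge\sqrt q$, and $\rho=O(\log q)$ always. Let $G=\lceil\rho M\,Ly\rceil$ and $s=\lfloor q/(2G)\rfloor$. By (2.1), $\log s=\log(q/M)-o(x)$.

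Place $s$ consecutive groups of $G$ indices in $(q/2,q]$. Number the groups from all the blocks $1,2,\dots$ in order. A variable in group $i$ equals $i$ with probability $M/G$ and equals 0 otherwise. All other variables are 0.

At the end of group $i$, the half-line $[i,\infty)$ has mean count $M$, and only group $i$ contributes to it. By Lemma 2.1, for large $r$ its count is at least $\rho M$ with probability at least $e^{-(1-\varepsilon/2)x}$.

These events are independent. For large $r$, their probabilities in the $r$th block add up to at least $e^{-L_2q}=1/(r\log2)$. So a.s. infinitely many occur. At each corresponding time $n$,
$$B_n\ge(1-\varepsilon)x\ge(1-\varepsilon)\{\log(n/m_n)+L_2n\}.\qquad∎$$

Marcus and Zinn [16] deduce a law for the process from conditions on real random variables. For the present weights, away from the exponent $1/2$, such a reduction is exact for each individual sequence.

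**THEOREM 4.3.** *Let $w$ be non-increasing, with $u^\alpha w(u)$ non-decreasing for some $0<\alpha<1/2$. Let $\{X_k\}$ be any independent real sequence. Then $T_n=O(a_n)$ a.s. if and only if*
$$\sum_kP\big(w(u_k(X_k))>\lambda a_k\big)<\infty\tag{4.1}$$
*for some $\lambda>0$. If (4.1) holds for every $\lambda>0$, then $\limsup T_n/a_n\le\sigma$ a.s.*

**PROOF.** Since $w(u)\le w(1)u^{-\alpha}$, Lemma 3.1 applies with $b_n=a_n$ and some $\theta>0$. Put $\xi_k=w(u_k(X_k))/a_k$. For $k\le n$ we have $u_n\ge(k/n)u_k$, and hence
$$w(u_n(X_k))/a_n\le(k/n)^{1/2-\alpha}\xi_k .$$
Thus $\limsup Y_n^*/a_n\le\limsup\xi_k$. The sufficiency and the last assertion now follow from the Borel–Cantelli lemma.

Conversely, the $\xi_k$ are independent. If (4.1) fails for every $\lambda$, then $\limsup\xi_k=\infty$ a.s. Along the indices with $\xi_k>1$, the bound on $w$ forces $ku_k(X_k)\to0$. Taking $t=X_k$ gives $T_k/a_k\ge(1-o(1))\xi_k$ along these indices. ∎

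For i.i.d. variables with a continuous law, $u_k(X_k)$ is uniform on $[0,1]$, and (4.1) is equivalent to James's condition. For the sequence in (3.3) it is uniform on $[0,1/k]$, and (4.1) is equivalent to (0.2).

## 5. The almost sure form of Daniels' theorem

For real $X_k$ let
$$\Delta_n=\sup_t\frac{N_n([t,\infty))}{\mu_n([t,\infty))},\qquad 0/0=0 .$$
Daniels' theorem gives $P(\Delta_n>\lambda)\le1/\lambda$ in the i.i.d. case. For all independent non-negative variables, Theorem 4.1 of [16] gives
$$P(\Delta_n>\lambda)\le1030/\lambda,\tag{5.1}$$
and an increasing change of variable removes the sign restriction. Barber and Samworth [2] obtain sharper bounds, and their examples show that the constant cannot be one.

At a fixed $n$, then, the two cases differ by at most a constant factor. Their almost sure behavior differs much more.

**THEOREM 5.1.** *Let $\lambda_n>0$. Every independent real sequence satisfies $\Delta_n\le\lambda_n$ for all large $n$, a.s., if and only if $\sum1/\lambda_n<\infty$.*

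**PROOF.** Sufficiency follows from (5.1) and the Borel–Cantelli lemma. For the sequence in (3.3) we have $\Delta_n\ge1/U_n$. If the series diverges, this a.s. exceeds $\lambda_n$ infinitely often. ∎

For i.i.d. uniform variables and increasing $\lambda_n$, the corresponding series is $\sum1/(n\lambda_n)$; see Chapter 10 of [20]. The same factor $n$ appears in the definition of $\lambda^*$, and it is the reason why half-lines have $g=0$ but $\gamma=1$. Among $n$ i.i.d. continuous observations the maximum changes about $\log n$ times, while among $n$ independent observations it can change at every step.
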